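# Reducing Stochastic Onsager Dynamics Using One Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Chen et al. states that the generalized stochastic Onsager principle survives dimension reduction, with an error linear in the reconstruction error and the temperature. Here we give a short proof of this estimate, in which one Lyapunov function replaces the chain of integral estimates. The theorem cannot be proved exactly as printed, because it fails for a linear system in the plane. Its original proof uses an unstated identity for the reduced force and implicit growth restrictions. We prove the estimate at the stated rate and under the original regularity assumptions, with these conditions made explicit, and show by examples that none can simply be dropped. For non-degenerate systems, the same proof shows that a different projection makes the force identity unnecessary.

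---

A macroscopic model is most useful when it keeps the physical structure of the microscopic dynamics. For noisy dissipative systems, Chen et al. [1] proposed the *generalized stochastic Onsager principle* (GSOP) as this structure. Their Theorem 1 justifies the choice: if a GSOP can be nearly reconstructed from a few coordinates, then those coordinates should nearly follow a GSOP.

In this paper, we simplify the proof of that theorem and correct its statement. The argument in [1], which is the only one we know, splits the mean-square error into three integrals. It estimates them by the Cauchy–Schwarz inequality, the Itô isometry and a telescoping expansion, and applies Gronwall's inequality. It then expands the test function along two processes, repeats the estimates, and identifies the law of an auxiliary diffusion. We instead bound the drift of one scalar process. The test function enters only through the mean value theorem.

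Our tools have a long history. Exponentially weighted Lyapunov functions are standard in the perturbation theory of stochastic equations; see Hutzenthaler and Jentzen [2]. Coupling full and reduced noises through Lévy's characterization is also standard, and is used for effective dynamics by Lelièvre and Zhang [3]. Chaturantabut, Beattie and Gugercin [4] recognized, for deterministic port-Hamiltonian systems, that a reduction must capture the force as well as the state. The projection in our second theorem underlies a formal calculation of Yu et al. [5, Remark 1], and is the generalized manifold Galerkin projection of [6, 7]. Our correction of the encoder is in the spirit of perturbed test functions [8]. Here we add two things. First, we choose the Lyapunov function so that it controls both the error and the probability of leaving a bounded set. Second, we identify what the statement in [1] lacks and give two repairs.

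## Results

The microscopic state $X(t)\in\mathbb R^D$ follows the GSOP

$$
dX=f(X)\,dt+\sqrt{\epsilon_1}\,\Sigma_1(X)\,dB_1,\qquad f=-(M_1+W_1)\nabla V_1. \tag{1}
$$

Here $M_1$ is symmetric positive semi-definite, $W_1$ is anti-symmetric, and $B_1$ is a $p_1$-dimensional Brownian motion. An encoder $\phi:\mathbb R^D\to\mathbb R^d$ and a decoder $\psi:\mathbb R^d\to\mathbb R^D$ reconstruct $X$ to within $\epsilon_0$. Primes denote Jacobian matrices, and $J=\psi'$.

Given a $d\times D$ matrix field $P(z)$, the reduced GSOP is

$$
dZ=-(M+W)(Z)\nabla V(Z)\,dt+\sigma(Z)\,dB,\qquad Z(0)=\phi(X(0)), \tag{2}
$$

where

$$
\begin{gathered}
M=PM_1(\psi)P^T,\qquad W=PW_1(\psi)P^T,\qquad V=V_1(\psi),\\
\sigma_1=\sqrt{\epsilon_1}\,P\,\Sigma_1(\psi),\qquad \sigma=(\sigma_1\sigma_1^T)^{1/2}.
\end{gathered}
$$

Theorem 1 of [1] takes $P=\phi'\circ\psi$. It asserts that for each $u\in C^2(\mathbb R^d)$,

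$$
|\mathbb E u(\phi(X(t)))-\mathbb E u(Z(t))|\le C(\epsilon_0+\epsilon_1), \tag{3}
$$

with $C$ independent of $\epsilon_0$ and $\epsilon_1$.

#### The force defect

Write $A=(M_1+W_1)\circ\psi$. Since $\nabla V=J^T\nabla V_1(\psi)$, the drift of Eq. (2) equals $Pf(\psi)+r$, where

$$
r=PA\,(I-P^TJ^T)\,\nabla V_1(\psi). \tag{4}
$$

The last equality in Eq. (12) of [1] (arXiv numbering) takes $r=0$. This is correct, for instance, when $\phi\circ\psi$ is the identity and $V_1$ depends only on $\phi$. It does not follow from the assumptions of [1], and without it Eq. (3) can fail (Example 1 in Methods).

#### The reduction estimate

Theorem 1 below bounds the error by a multiple of $\epsilon_0+\epsilon_1+\delta$, where $\delta$ is the size of $r$. When $r=0$, this is the rate in Eq. (3).

The idea is that the reconstruction assumption gives

$$
|X-\psi(Z)|\le\epsilon_0+L\,|\phi(X)-Z|,
$$

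where $L$ is a Lipschitz constant of $\psi$. The drift and the noise of $\phi(X)-Z$ are therefore bounded by a multiple of the error itself, plus the allowed tolerance. The sum of the squares of error and tolerance then grows at most exponentially in mean. Adding the fourth power of the thermal displacement of $X$ takes care of unbounded coefficients.

#### Removing the defect

With $P=(J^TA^{-1}J)^{-1}J^TA^{-1}$, the defect vanishes identically. This $P$ need not be close to $\phi'\circ\psi$. Nevertheless, Theorem 2 shows that $Z$ still tracks $\phi(X)$ at the rate $\epsilon_0+\epsilon_1$.

## Discussion

For non-degenerate systems, the intended conclusion of [1] stands: coordinates that nearly reconstruct a GSOP nearly obey one. Our counterexamples concern the printed statement only. They do not bear on the computations in [1], where the reduced coefficients are learned from data.

As in [1], the estimate is for a finite time interval, on which the reduced equation is assumed to have a solution. The constants grow with the length of that interval, so we draw no conclusion about stationary distributions.

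## Methods

#### Theoretical results

Besides Itô's formula, we use three textbook facts [9].

- A continuous local martingale starting at $0$ with covariation $tI$ is a Brownian motion (Lévy).
- An equation with globally Lipschitz coefficients can be solved with any driving Brownian motion. The initial law determines the law of the solution, and finite initial moments of order at least $2$ stay bounded on $[0,T]$.
- A non-negative local supermartingale with integrable initial value is a supermartingale.

Norms are Euclidean or Frobenius, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. The following is the assumption of [1].

**Assumption 1.** There are $L,\epsilon_0>0$ with these properties.

1. *Growth.* For all $x$ and $z$,
$$|f(x)|+|\Sigma_1(x)|+\sum_i|\nabla\phi_i(x)|\le L^2(1+|x|),\qquad |\psi(z)|+\sum_i|\nabla\psi_i(z)|\le L^2(1+|z|).$$
2. *Lipschitz continuity.* The maps $f$, $\Sigma_1$, $\nabla\phi_i$, $\nabla\psi_i$ and $\psi$ are $L$-Lipschitz.
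3. *Reconstruction.* Almost surely, $X$ stays during $[0,T]$ in a domain $\Omega$ with $\sup_{x\in\Omega}|x-\psi(\phi(x))|<\epsilon_0$.

We first show what must be added. Each example below has $P=\phi'\circ\psi$ and satisfies Assumption 1 for every $\epsilon_0$, with $L$ fixed and $\Omega=\{x:|x-\psi(\phi(x))|<\epsilon_0/2\}$. The vectors $e_i$ are the standard basis.

**Example 1 (the defect).** Take $D=2$, $d=1$, $a\ne0$, $X(0)=(1,0)$ and

$$
M_1=I,\quad W_1=0,\quad V_1=\tfrac12|x|^2,\quad \Sigma_1=e_1,\quad \phi(x)=x_1+ax_2,\quad \psi(z)=(z,0).
$$

Then $X_2\equiv0$, so the reconstruction is exact, and $\phi(X)=X_1$ has drift $-X_1$. However, $M=1+a^2$, so $Z$ has drift $-(1+a^2)Z$. For $u(z)=z$, the left side of Eq. (3) is

$$
e^{-t}-e^{-(1+a^2)t}
$$

for all $\epsilon_0,\epsilon_1$. Thus Eq. (3) is false. Here $r(z)=-a^2z$, so the error has the same order as the defect when $a\to0$.

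**Example 2 (the test function).** In Example 1, take instead $a=0$, $V_1=0$, $\Sigma_1=x_2e_1$ and $X(0)=(0,\epsilon_0/4)$. Then $r=0$, $Z\equiv0$ and $\phi(X)=\frac14\epsilon_0\sqrt{\epsilon_1}B_1$. For $u(z)=\exp(z^4)$ and $t>0$, the left side of Eq. (3) is infinite. Some integrability of $u$ is therefore needed.

**Example 3 (the initial state).** Take $D=3$, $d=2$, $M_1=0$, $\Sigma_1=0$ and

$$
W_1=x_2(e_1e_3^T-e_3e_1^T),\quad V_1=x_1,\quad \phi(x)=(x_1,x_2+x_1x_3),\quad \psi(z)=(z_1,z_2,0).
$$

Then $f=x_2e_3$, $r=0$ and $\dot Z=(0,Z_1Z_2)$. Let $X(0)=(\xi,0,\epsilon_0/(4\xi))$, where $\mathbb P(\xi>s)=e^{-(s-1)/2}$ for $s\ge1$. The process $X$ is constant, while $Z_2(t)=\frac14\epsilon_0e^{\xi t}$. For $u(z)=\tanh z_2$ and $\epsilon_0\le1$,

$$
\mathbb Eu(\phi(X(1)))\le\tfrac14\epsilon_0,\qquad
\mathbb Eu(Z(1))\ge\tanh(1)\,\mathbb P\big(\xi>\log(4/\epsilon_0)\big)\ge\tfrac12\tanh(1)\sqrt{\epsilon_0}.
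$$

So Eq. (3) fails as $\epsilon_1=\epsilon_0\to0$. The initial law cannot be arbitrary, even if all its moments are finite.

We now state the corrected theorem.

**Theorem 1.** *Let Assumption 1 hold and let $|X(0)|\le R$ almost surely. Let $Z$ solve Eq. (2) on $[0,T]$ with $P=\phi'\circ\psi$. There are a closed ball $K\subset\mathbb R^d$ and a constant $C$, depending only on $L,T,R,|\phi(0)|$ and the dimensions, such that*

$$
|\mathbb E u(\phi(X(t)))-\mathbb E u(Z(t))|\le C\,N_u\,(\epsilon_0+\epsilon_1+\delta),\qquad \delta=\sup_K|r|, \tag{5}
$$

*for all $t\le T$ and all $u\in C^1(\mathbb R^d)$ for which*

$$
N_u=\sup_K|\nabla u|+\|u(\phi(X(t)))\|_2+\|u(Z(t))\|_2
$$

*is finite. In particular, if $r=0$, then Eq. (3) holds whenever these two second moments are bounded independently of $\epsilon_0,\epsilon_1$. This includes every bounded $u\in C^1(\mathbb R^d)$.*

*Proof.* We take $\phi\in C^2$, as the proof in [1] does; Lemma 1 below removes this restriction. Put $\epsilon=\epsilon_0+\epsilon_1+\delta$. We may assume $\epsilon\le1$, since otherwise Eq. (5) holds with $C=1$. Constants in $O(\cdot)$ have the same dependence as $C$.

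*Common noise.* Let $U=\sigma^{+}\sigma_1$, evaluated at $Z$, where $\sigma^+$ is the pseudo-inverse. Then $\sigma_1U^T=\sigma$, and $I-U^TU$ is the orthogonal projection onto $\ker\sigma_1$. With an independent $p_1$-dimensional Brownian motion $\tilde B$, set

$$
dB_1=U^TdB+(I-U^TU)\,d\tilde B .
$$

By Lévy's theorem $B_1$ is a Brownian motion, and $\sigma_1\,dB_1=\sigma\,dB$. We drive Eq. (1) with this $B_1$, which does not change the law of $X$.

*The Lyapunov function.* Let $\bar X$ solve $\dot{\bar X}=f(\bar X)$ with $\bar X(0)=X(0)$. The growth condition gives $1+|\bar X|\le R_1:=(1+R)e^{L^2T}$. Define

$$
\Delta=\phi(X)-Z,\qquad Y=X-\bar X,\qquad H=\epsilon^2+|\Delta|^2+|Y|^4,
$$

and let $\tau$ be the first time at which $H\ge1$, with $\tau=\infty$ if there is none. Before $\tau$ we have $|X|\le R_1$ and $|\Delta|<1$, so $\phi(X)$ and $Z$ lie in a fixed ball $K$. Since $|X-\psi(Z)|\le\epsilon_0+L|\Delta|$, we also have

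$$
X-\psi(Z)=O(\sqrt H),\qquad \phi'(X)-P(Z)=O(\sqrt H). \tag{6}
$$

By Itô's formula, before $\tau$,

$$
\begin{aligned}
d\Delta={}&\big[\phi'(X)f(X)-P(Z)f(\psi(Z))+O(\epsilon)\big]\,dt\\
&+\sqrt{\epsilon_1}\,\big[\phi'(X)\Sigma_1(X)-P(Z)\Sigma_1(\psi(Z))\big]\,dB_1 .
\end{aligned} \tag{7}
$$

The term $O(\epsilon)$ consists of $-r(Z)$ and the corrections $\frac{\epsilon_1}{2}\mathrm{Tr}(\Sigma_1\Sigma_1^T\nabla^2\phi_i)(X)$. All factors in Eq. (7) are bounded and $f,\Sigma_1$ are Lipschitz, so both brackets are $O(\sqrt H)$ by Eq. (6). Hence $|\Delta|^2$ has drift $O(H)$. The drift of $|Y|^4$ is at most

$$
4L|Y|^4+6\epsilon_1|Y|^2|\Sigma_1(X)|^2=O(H),
$$

because $2\epsilon|Y|^2\le H$. Thus the drift of $H$ is at most $cH$ before $\tau$, for a constant $c$. The non-negative process $e^{-c(t\wedge\tau)}H(t\wedge\tau)$ is therefore a supermartingale, and

$$
\mathbb E H(t\wedge\tau)\le e^{cT}\,\mathbb EH(0)=O(\epsilon^2). \tag{8}
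$$

*The test function.* On every path,

$$
|u(\phi(X(t)))-u(Z(t))|\le\Big(\sup_K|\nabla u|+|u(\phi(X(t)))|+|u(Z(t))|\Big)\sqrt{H(t\wedge\tau)}. \tag{9}
$$

For $t<\tau$ this is the mean value theorem, and for $t\ge\tau$ it holds because $H(\tau)\ge1$. The Cauchy–Schwarz inequality and Eq. (8) now give Eq. (5). ∎

**Remark (unbounded initial states).** The estimates in [1] treat $\phi'f$ and $\phi'\Sigma_1$ as globally Lipschitz. When they are, no stopping is needed. Suppose also that $\phi\in C^2$, $r=0$, $\epsilon_1\le1$, and $X(0)$ has moments of all orders. Take

$$
H=|\Delta|^2+\epsilon^2(1+|X|^2)^2 .
$$

The Itô correction in Eq. (7) is $O(\epsilon_1(1+|X|^2))$, so both brackets are $O(\sqrt H)$ at all times. By the growth condition, the second term of $H$ also has drift $O(H)$. As before, $\|\Delta(t)\|_2=O(\epsilon)$, with a constant now depending on the initial moments.

The coefficients $f$, $\Sigma_1$, $Pf(\psi)$ and $\sigma_1$ are Lipschitz, and $\phi$ grows at most quadratically. Hence $\phi(X)$ and $Z$ have bounded moments of all orders. The mean value theorem and the Cauchy–Schwarz inequality then give Eq. (3) for every $u\in C^1$ whose gradient grows polynomially.

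Next, we observe that the encoder in $\Delta$ may be replaced by a nearby function.

**Lemma 1.** *Let Assumption 1 hold, let $|X(0)|\le R$, and let $P$ be any locally Lipschitz $d\times D$ matrix field. Suppose a continuous map $\chi_0:\mathbb R^D\to\mathbb R^d$ satisfies*

$$
\chi_0(x)=\phi(x)+O(\epsilon),\qquad \chi_0(x+h)=\chi_0(x)+P(\phi(x))h+O(\epsilon^2), \tag{10}
$$

*uniformly for $\epsilon_0\le\epsilon\le1$, $x\in\Omega$, $|x|\le R_1$ and $|h|\le\epsilon$. Then Eq. (5) holds for this $P$. The ball $K$ and the constant $C$ depend also on the constants in Eq. (10), and on the bounds and Lipschitz constants of $P$ on balls.*

*Proof.* Fix a smooth even probability density $\eta$ supported in the unit ball. Let $\eta_\epsilon=\epsilon^{-D}\eta(\cdot/\epsilon)$ and $\chi=\chi_0*\eta_\epsilon$. This convolution preserves affine maps, and $\|\nabla^k\eta_\epsilon\|_{L^1}=O(\epsilon^{-k})$. The remainder in Eq. (10) therefore contributes $O(\epsilon^{2-k})$ to the $k$-th derivative of $\chi$ at $x$. For $x\in\Omega$ with $|x|\le R_1$, this gives

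$$
\chi(x)=\phi(x)+O(\epsilon),\qquad \chi'(x)=P(\phi(x))+O(\epsilon),\qquad \nabla^2\chi_i(x)=O(1).
$$

Run the proof of Theorem 1 with $\Delta=\chi(X)-Z$. Before $\tau$,

$$
\phi(X)-Z=\Delta+O(\epsilon)=O(\sqrt H),
$$

so $\phi(X)$ and $Z$ lie in a ball $K$ that does not depend on $\epsilon$. Since $\psi$ and $P$ are Lipschitz on $K$, Eq. (6) holds with $\chi'$ in place of $\phi'$. So does Eq. (7), by the bound on $\nabla^2\chi_i$. We still have $H(0)=O(\epsilon^2)$, which gives Eq. (8). Finally, Eq. (9) holds with an extra constant factor. ∎

For $P=\phi'\circ\psi$, the map $\chi_0=\phi$ satisfies Eq. (10), because $\phi'$ is Lipschitz and $|x-\psi(\phi(x))|<\epsilon_0$. This completes Theorem 1 for encoders that are not $C^2$. A second choice of $\chi_0$ removes the defect.

**Theorem 2.** *Let Assumption 1 hold and let $|X(0)|\le R$ almost surely. Suppose that $A$ and $J^TA^{-1}J$ are invertible everywhere, and that*

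$$
P=(J^TA^{-1}J)^{-1}J^TA^{-1}
$$

*is locally Lipschitz. If $Z$ solves Eq. (2) on $[0,T]$ with this $P$, then Eq. (5) holds with $\delta=0$. Here $K$ and $C$ depend also on the bounds and Lipschitz constants of $P$ on balls.*

*Proof.* We have $PJ=I$, and hence $J^T(I-P^TJ^T)=0$. Since $PA=(J^TA^{-1}J)^{-1}J^T$, Eq. (4) gives $r=0$.

It remains to check Eq. (10) for

$$
\chi_0(x)=\phi(x)+P(\phi(x))\big[x-\psi(\phi(x))\big].
$$

The first relation follows from the reconstruction assumption. For the second, put $y=\phi(x)$ and $\tilde y=\phi(x+h)$. Both $\tilde y-y$ and $x+h-\psi(\tilde y)$ are $O(\epsilon)$. Using $PJ=I$, we find

$$
\begin{aligned}
\chi_0(x+h)-\chi_0(x)-P(y)h={}&[P(\tilde y)-P(y)]\,[x+h-\psi(\tilde y)]\\
&-P(y)\,[\psi(\tilde y)-\psi(y)-J(y)(\tilde y-y)].
\end{aligned}
$$

Both terms are $O(\epsilon^2)$, because $P$ is locally Lipschitz and $J$ is Lipschitz. Lemma 1 applies. ∎

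The hypotheses on $P$ hold whenever $M_1$ is positive definite, $M_1+W_1$ is locally Lipschitz and $J$ has rank $d$. Indeed, $A$, $A^{-1}$ and $J^TA^{-1}J$ then all have positive definite symmetric parts, and matrix inversion is locally Lipschitz. In Example 1, Theorem 2 selects $P=(1,0)$ in place of $(1,a)$, and the reduced model is exact.
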